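# The Exact Sample Complexity of Adaptive Sensing for Principal Eigenvector Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

We study estimation of the principal eigenvector of a $d$-dimensional Gaussian covariance when each sample is seen only through $m$ adaptive linear measurements. For $m=2$, Saad-Falcon, Ancelin and Romberg gave upper and lower bounds that differ by a factor of 10,368 at high accuracy and by a factor of order $\log d$ at constant accuracy. We close both gaps and treat every $m$. For fixed leading eigenvalues $\lambda_1>\lambda_2>0$ with gap $\Delta$, the minimax number of samples needed for expected sine-squared error $\varepsilon$ is

$$
(1+o(1))\,\frac{(d-1)^2}{\varphi_m\Delta^2}\left[\lambda_2^2\log\frac dm+\lambda_1\lambda_2\,\frac{1-\varepsilon}{\varepsilon}\right]
$$

whenever $d/(m\varepsilon)\to\infty$ with $\varepsilon$ bounded away from one. Here $\varphi_1=1/2$, $\varphi_2=9/8$, and $\varphi_m=m-1$ for $m\ge3$. The logarithmic warmup is therefore necessary for every algorithm, and it ends at a sharp threshold. The upper bound is attained in one pass by a variant of Oja's algorithm.

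## 1 Introduction

In array processing and related applications, the hardware returns only a few linear measurements of each high-dimensional sample. Principal component analysis (PCA) then involves a design problem: past observations can be used to decide which directions to measure next.

Saad-Falcon, Ancelin and Romberg [1] studied this problem with two measurements per sample. To leading order, their compressed Oja algorithm has a warmup of $12\lambda_1\lambda_2d^2\log d/\Delta^2$ samples, followed by error $12\lambda_1\lambda_2d^2/(\Delta^2t)$. Their lower bound on the error is $(d-1)^2\lambda_1\lambda_2/(864\Delta^2t)$.

These bounds leave open both the correct constant and whether the warmup is necessary. Full-sample PCA has no logarithmic warmup, so the latter might have been a weakness of the algorithm. Our main result answers both questions.

**Theorem 1.1 (Informal).** *With two adaptive measurements per sample, expected sine-squared error $\varepsilon$ requires, and can be achieved with,*

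$$
(1+o(1))\,\frac{8(d-1)^2}{9\Delta^2}\left[\lambda_2^2\log\frac d2+\lambda_1\lambda_2\,\frac{1-\varepsilon}{\varepsilon}\right]
$$

*samples. With $m$ measurements, replace $8/9$ by $1/\varphi_m$ and $d/2$ by $d/m$.*

Our contributions are:

- **A new logarithmic lower bound.** Before the warmup threshold, every estimator is asymptotically orthogonal to the eigenvector.
- **Exact constants** for both terms, over the whole covariance class of [1].
- **An optimal design.** For $m\le2$ it tilts the measurements away from the current estimate. A single measurement per sample suffices, at $9/4$ times the cost of two.

Section 2 discusses earlier work, and Section 3 gives the model and algorithm. Sections 4 and 5 state the results and explain the ideas. Section 6 lists limitations. The appendices contain the full proofs.

## 2 Related Work

### 2.1 Streaming PCA

Our update is of the type introduced by Oja [2] and Krasulina [3]. Tracking the second moments of the signal and noise components of an unnormalized iterate follows Jain et al. [4]. We also use random perturbations to leave a saddle region, as in [5], and the median trick [6].

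### 2.2 Compressive Measurements and Adaptive Sensing

Azizyan, Krishnamurthy and Singh [7] analyze covariance estimation from non-adaptive projections. Measuring along the current estimate and along random orthogonal directions is due to Ongie et al. [8]. The closest work is [1], which analyzes that design with noise. Bandit PCA [9] is a related adversarial problem, whose regret is known up to logarithmic factors.

### 2.3 Lower Bounds for Adaptive Algorithms

Recursive bounds on an adaptive learner's information appear in Price and Woodruff [10]. Simchowitz, El Alaoui and Recht [11] use such a recursion to prove a logarithmic lower bound for PCA from exact matrix–vector products. Rajaraman et al. [12] bound the burn-in cost of ridge bandits up to polylogarithmic factors. These results concern other observation models and do not give leading constants.

We combine integration by parts, as in the van Trees inequality [13], with a bound on the trace of the Fisher information, as in [14]. Our random subspaces are inspired by pinning and correlation rounding [15, 16]. We have not seen them used to remove components of the score, which is the step that gives our exact threshold.

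## 3 Problem Setup

As in [1], let $\mathcal G(\lambda_1,\lambda_2,d)$ consist of the laws $\mathcal N(0,\Sigma)$ with $\Sigma\theta=\lambda_1\theta$ for a unit vector $\theta$, and all other eigenvalues at most $\lambda_2$. Assume $\lambda_1>\lambda_2>0$ and $1\le m<d$.

At time $t$, a procedure chooses $\Phi_t\in\mathbb R^{m\times d}$ using past observations and private randomness. It observes $\Phi_tv_t$, where the $v_t\sim\mathcal N(0,\Sigma)$ are independent. It eventually outputs a unit vector $\hat u$ and incurs loss $1-(\theta^\top\hat u)^2$.

Let $R^*(t)$ be the minimax expected loss over $\mathcal G$ with $t$ samples. Let $T^*(\varepsilon)$ be the least $t$ for which some procedure has worst-case expected loss at most $\varepsilon$. Define

$$
\varphi_m=\max_{0\le s\le1}\big[(m-1)s+2s(1-s)\big].\tag{1}
$$

The maximizer is $s_m=\min\{1,(m+1)/4\}$, which gives the values in the abstract. Put

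$$
\tau=\frac{(d-1)^2\lambda_2^2}{\varphi_m\Delta^2},\qquad
\bar T(\varepsilon)=\tau\left[\log\frac dm+\frac{\lambda_1}{\lambda_2}\,\frac{1-\varepsilon}{\varepsilon}\right].
$$

In the algorithm and proofs we rescale the data so that $\lambda_2=1$. We write $\kappa=\Delta/\lambda_2$, $\lambda=1+\kappa$ and $\varphi=\varphi_m$. The expressions $\sin^2w$ and $\tan^2w$ refer to the angle between $w$ and $\theta$.

### 3.1 Algorithm

**Algorithm 1: Tilted compressive Oja, $\mathrm{Run}(H_0,H)$.**

The inputs are a unit vector $u$, batch sizes $n_0,n_1$, and variance parameters $A,B$. Set $s=s_m$ and $j=0$. While $H_j>H$:

1. Measure $u^\top v$ on $n_0$ fresh samples. Let $r$ be the larger of $1$ and their mean square.
2. For each of $n_1$ further samples $v$, draw a uniformly random orthonormal frame $b_0,\dots,b_{m-1}$ in $u^\perp$. Measure
$$
y_0=\big(\sqrt{s/r}\,u+\sqrt{1-s}\,b_0\big)^\top v,\qquad y_i=b_i^\top v\quad(1\le i<m),
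$$
and form
$$
G=\frac{(d-1)\sqrt{sr}}{\varphi}\Big[\sqrt{1-s}\,(y_0^2-1)b_0+y_0\sum_{i\ge1}y_ib_i\Big].
$$
3. Let $\bar G$ be the average of these vectors. Set
$$
\eta_j=\frac{\kappa H_j}{AH_j+B},\qquad H_{j+1}=(1-\kappa\eta_j)H_j.\tag{2}
$$
4. Replace $u$ by $(u+\eta_j\bar G)/\|u+\eta_j\bar G\|$ and increment $j$.

The deterministic number $H_j$ is a target value for $\tan^2u$. The full procedure consists of an initialization followed by one final run. For large $m$, the initialization uses a block update. Appendix A.4 specifies these choices.

## 4 Main Results

Fix $\varepsilon_0<1$. Asymptotic statements concern sequences of problems $(d,m,\lambda_1,\lambda_2,\varepsilon)$ with $0<\varepsilon\le\varepsilon_0$.

**Theorem 4.1 (Upper Bound).** *Suppose that either*

*(a) $\lambda_1/\lambda_2$ is fixed and $d/(m\varepsilon)\to\infty$; or*

*(b) $d\to\infty$, $\log m=o(\log d)$, and $m\lambda_1/(d\lambda_2)\to0$.*

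*Then $T^*(\varepsilon)\le(1+o(1))\bar T(\varepsilon)$.*

**Theorem 4.2 (Lower Bound).** *If $d/(m\varepsilon)\to\infty$, then, with no restriction on the eigenvalues,*

$$
T^*(\varepsilon)\ge(1-o(1))\bar T(\varepsilon).
$$

*Moreover, for all parameter values and all $t\ge0$,*

$$
R^*(t)\ge\frac{(d-1)^2}{2d(d-1)+\varphi_m\Delta^2t/(\lambda_1\lambda_2)}.\tag{3}
$$

Thus $T^*\sim\bar T$ under either (a) or (b).

**Corollary 4.3.** *Fix $\lambda_1,\lambda_2$.*

*(i) For fixed $d$ and $m$, $\;tR^*(t)\to(d-1)^2\lambda_1\lambda_2/(\varphi_m\Delta^2)$.*

*(ii) Let $d/m\to\infty$ and $t=\lfloor\alpha\tau\log(d/m)\rfloor$ for a fixed $\alpha>0$. If $\alpha<1$, then $R^*(t)\to1$. If $\alpha>1$, then*

$$
R^*(t)\sim\frac{\lambda_1}{(\alpha-1)\lambda_2\log(d/m)}.
$$

*Proof.* For $\alpha<1$, apply Theorem 4.2 with fixed $\varepsilon$ arbitrarily close to one. In the other cases, apply both theorems with $\varepsilon$ equal to $1\pm\delta$ times the claimed risk, and let $\delta\downarrow0$. ∎

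**Comparison to Prior Work.** For $m=2$, the leading coefficients in the sample complexity are as follows.

| | Coefficient of $d^2\log d/\Delta^2$ | Coefficient of $d^2/(\Delta^2\varepsilon)$ |
|---|---|---|
| Upper bound of [1] | $12\lambda_1\lambda_2$ | $12\lambda_1\lambda_2$ |
| Lower bound of [1] | none | $\lambda_1\lambda_2/864$ |
| Theorems 4.1 and 4.2 | $\frac89\lambda_2^2$ | $\frac89\lambda_1\lambda_2$ |

For $m=2$, condition (b) allows any $\lambda_1/\lambda_2=o(d)$. This is exactly the range in which the $d^2$ term dominates the upper bound of [1]. Inequality (3) also improves their finite-sample lower bound throughout its stated range.

## 5 Proof Techniques

### 5.1 The Constant $\varphi_m$

Suppose a measurement subspace captures a fraction $x$ of $\|\theta\|^2$, and put $s=\lambda x/(1+\kappa x)$. In the spiked model, its Fisher information about directions orthogonal to $\theta$ has trace

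$$
(\kappa^2/\lambda)\,[(m-1)s+2s(1-s)].
$$

The first term comes from correlations between measurements. The second comes from the variance of the tilted measurement. Measuring along $\theta$ itself gives $s=1$ and loses the second term. Optimizing gives (1).

### 5.2 Warmup and Local Convergence

Under schedule (2), the quantity $A\log(1/H_j)+B/H_j$ increases by at least $\kappa^2$ per step. Its two terms produce the two terms of $\bar T$. A short initialization makes the probability of a poor starting overlap $o(\varepsilon)$, which is needed to bound the expected loss sharply.

### 5.3 The Lower Bound

During warmup, the information in a sample is proportional to the overlap already attained. That overlap is in turn bounded by the accumulated information. This gives exponential growth, but with coefficient $m+1$ in place of $\varphi_m$. The excess counts information about directions that the learner has already measured many times.

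To remove it, we build a subspace $V$ from a sparse random selection of the measurement subspaces, and project each score away from the current $V$. The projected scores still control the overlap of $V$ with $\theta$. Any substantial overlap outside $V$ is charged to the future growth of $V$. The resulting recursion has exactly the coefficient $\varphi_m$.

## 6 Limitations and Future Work

The algorithm uses $\lambda_1$, $\lambda_2$ and the target accuracy. Its guarantee is asymptotic, and we report no experiments. The upper bound does not cover nearly noiseless problems with $\lambda_1/\lambda_2\gtrsim d$, and for polynomially large $m$ it assumes a fixed eigenvalue ratio. We do not address exact constants for higher-rank subspaces or for non-Gaussian data.

## References

[1] A. Saad-Falcon, B. Ancelin, J. Romberg. Global convergence of adaptive sensing for principal eigenvector estimation. ICML, 2026. arXiv:2505.10882.

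[2] E. Oja. Simplified neuron model as a principal component analyzer. J. Math. Biol., 1982.

[3] T. Krasulina. The method of stochastic approximation for the determination of the least eigenvalue of a symmetrical matrix. USSR Comput. Math. Math. Phys., 1969.

[4] P. Jain, C. Jin, S. Kakade, P. Netrapalli, A. Sidford. Streaming PCA: matching matrix Bernstein and near-optimal finite sample guarantees for Oja's algorithm. COLT, 2016.

[5] C. Jin, R. Ge, P. Netrapalli, S. Kakade, M. Jordan. How to escape saddle points efficiently. ICML, 2017.

[6] A. Nemirovsky, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.

[7] M. Azizyan, A. Krishnamurthy, A. Singh. Extreme compressive sampling for covariance estimation. arXiv:1506.00898.

[8] G. Ongie, D. Hong, D. Zhang, L. Balzano. Enhanced online subspace estimation via adaptive sensing. Asilomar, 2017.

[9] M. Blanchard, D. Ostrovskii, A. Saha. Bandit PCA with minimax optimal regret. arXiv:2607.10936.

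[10] E. Price, D. Woodruff. Lower bounds for adaptive sparse recovery. SODA, 2013.

[11] M. Simchowitz, A. El Alaoui, B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. STOC, 2018.

[12] N. Rajaraman, Y. Han, J. Jiao, K. Ramchandran. Statistical complexity and optimal algorithms for non-linear ridge bandits. arXiv:2302.06025.

[13] R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. Bernoulli, 1995.

[14] L. Barnes, Y. Han, A. Özgür. Lower bounds for learning distributions under communication constraints via Fisher information. JMLR, 2020.

[15] A. Montanari. Estimating random variables from random sparse observations. Eur. Trans. Telecommun., 2008.

[16] P. Raghavendra, N. Tan. Approximating CSPs with global cardinality constraints using SDP hierarchies. SODA, 2012.

[17] R. Vershynin. *High-Dimensional Probability.* Cambridge University Press, 2018.

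## Appendix A: Proof of the Upper Bound

Under either hypothesis of Theorem 4.1, $\lambda m\le\nu d$ for a constant $\nu$. Fix $\delta\in(0,1/2)$. Constants $C$ may depend on $\nu$, and constants $C_\delta$ may also depend on $\delta$. All bounds are uniform over $\mathcal G$.

### A.1 Mean and Variance of the Update

For a unit vector $u$, write $q=(\theta^\top u)^2$, $\rho=u^\top\Sigma u$ and $g=\Sigma u-\rho u$. Since $\lambda\theta\theta^\top\preceq\Sigma\preceq I+\kappa\theta\theta^\top$,

$$
\lambda q\le\rho\le1+\kappa q,\qquad \|g\|^2\le\lambda\rho-\rho^2\le\rho\lambda(1-q).
$$

**Lemma A.1.** *There are batch sizes $n_0,n_1$, depending only on $\delta$, with the following property. Put $n=n_0+n_1$, $\sigma^2=(1+\delta)(d-1)^2/(n\varphi)$ and $\xi=\bar G-g$. Then $\mathbb E\xi=0$ and*

$$
\mathbb E\|\xi\|^2\le\sigma^2(1+\kappa q)\Big(1+\frac{C_\delta\lambda(1-q)}d\Big),\qquad
\mathbb E(\theta^\top\xi)^2\le\frac Cd\,\sigma^2(1+\kappa q)(1-q).
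$$

*Proof.* Condition first on $r$.

*Mean.* The frame is invariant under a sign change of any $b_i$, and $\mathbb Eb_ib_i^\top=(I-uu^\top)/(d-1)$. Hence

$$
\mathbb E[(y_0^2-1)b_0]=\frac{2\sqrt{s(1-s)/r}}{d-1}\,g,\qquad
\mathbb E[y_0y_ib_i]=\frac{\sqrt{s/r}}{d-1}\,g\quad(i\ge1).
$$

Since $\varphi=s[2(1-s)+m-1]$, we get $\mathbb EG=g$.

*Total variance.* Put $\mu=\max\{1,\rho/r\}$ and $\omega=\lambda(1-q)/d\le\nu$. Let $Q_i$ project onto $\operatorname{span}(b_0,b_i)$, and define

$$
X_i=\mu+\kappa\|Q_i\theta\|^2+\|Q_ig\|/\sqrt r.
$$

For $i\ge1$ and $\alpha^2+\gamma^2=1$, set $b=\alpha\sqrt{1-s}\,b_0+\gamma b_i$, so that $\|b\|^2=1-s\alpha^2$. Given the frame,

$$
\operatorname{Var}(\alpha y_0+\gamma y_i)=s\alpha^2\rho/r+b^\top\Sigma b+2\alpha\sqrt{s/r}\,g^\top b\le X_i,
$$

because $2|\alpha|\sqrt s\,\|b\|\le1$. Likewise $\operatorname{Var}y_0\le X_0$.

If $x=\operatorname{Var}y_0$, convexity in $x$ and $X_0\ge1$ give

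$$
\mathbb E(y_0^2-1)^2=3x^2-2x+1\le2X_0^3.
$$

If the covariance of $(y_0,y_i)$ has eigenvalues $e_1,e_2\in[0,X_i]$ and off-diagonal entry $c$, then

$$
\mathbb Ey_0^2y_i^2=e_1e_2+3c^2\le e_1e_2+\tfrac34(e_1-e_2)^2\le X_i^2\le X_i^3.
$$

A uniformly random rank-$k$ projection $Q$ in $u^\perp$ satisfies $(\mathbb E\|Qz\|^{2p})^{1/p}\le C_pk\|z\|^2/d$ for $z\perp u$. Thus $\|X_i\|_{L^p}\le\mu(1+C\sqrt\omega)$ for every fixed $p$. By orthogonality of the frame,

$$
\mathbb E\|G\|^2\le\frac{(d-1)^2}{\varphi}\,r\mu^3(1+C\sqrt\omega).\tag{4}
$$

*Variance along $\theta$.* Let $Q'$ project onto $\operatorname{span}(b_1,\dots,b_{m-1})$. The inner product of $\theta$ with the bracket defining $G$ is

$$
\sqrt{1-s}\,(y_0^2-1)\,\theta^\top b_0+y_0\,v^\top Q'\theta.
$$

Given the frame, its second moment is at most

$$
4X_0^3(\theta^\top b_0)^2+6X_0\|Q'\theta\|^2(1+\kappa\|Q'\theta\|^2).
$$

Hölder's inequality and $\kappa m\le\nu d$ bound the expectation by $C\mu^3m(1-q)/d$. As $m\le2\varphi$,

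$$
\mathbb E(\theta^\top G)^2\le C\,\frac{(d-1)^2}{\varphi}\,r\mu^3\,\frac{1-q}{d}.\tag{5}
$$

*Averaging.* We have $r=\max\{1,\rho\chi\}$, where $n_0\chi$ is chi-squared with $n_0$ degrees of freedom. Therefore $r\mu^3\le(1+\kappa q)\max\{\chi,\chi^{-3}\}$. The expectation of the last factor tends to one as $n_0\to\infty$.

Given $r$, averaging divides the variances by $n_1$. Also, $1+C\sqrt\omega\le(1+\delta/4)(1+C_\delta\omega)$. Choose $n_0$ large, and then $n_1/n_0$ large. The lemma follows from (4) and (5). ∎

### A.2 The Stochastic Recurrence

Consider an adapted sequence of nonzero vectors satisfying

$$
w_{j+1}=w_j+\eta_j\big[(\Sigma-\rho_jI)w_j+\|w_j\|\xi_j\big].\tag{6}
$$

Here $\rho_j\in[0,\lambda]$ is determined before step $j$, and $\xi_j$ has conditional mean zero. Algorithm 1 has this form, up to normalization. Put $q_j=1-\sin^2w_j$. Assume that $A\ge3\lambda^2$ and that, conditionally on the past,

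$$
\mathbb E\|\xi_j\|^2\le(A-3\lambda^2)(1-q_j)+Bq_j,\qquad
\mathbb E(\theta^\top\xi_j)^2\le\frac Kd\big[A(1-q_j)+Bq_j\big].\tag{7}
$$

We sometimes also have

$$
\mathbb E(\theta^\top\xi_j)^2\le KB(1-q_j)/d.\tag{8}
$$

For $0<a\le1$, these conditions remain true when $(A,B,K)$ is replaced by $(A/a,B/a,aK)$. We call this *slowing by $a$*.

**Lemma A.2.** *Under (6) and (7), schedule (2) reaches $H_L\le H$ after*

$$
L\le\kappa^{-2}\big[A(1+\log_+(H_0/H))+B/H\big]\tag{9}
$$

*steps. Write $w_0=Z_0\theta+Y_0$ with $Y_0\perp\theta$, and put*

$$
\bar z=\max\{Z_0^2,\|Y_0\|^2/H_0\},\qquad \beta=e^{KH_0/d}-1.
$$

*Then a positive multiple $Z\theta+Y$ of $w_L$, with $Y\perp\theta$, satisfies*

$$
\mathbb EZ=Z_0,\qquad \operatorname{Var}Z\le\beta\bar z,\qquad \mathbb E\|Y\|^2\le(1+\beta)H\bar z.\tag{10}
$$

*Under (8), one may instead take $\beta=e^{KH_0^2/d}-1$. If $\tan^2w_0\le H_0$, then for every $x>0$,*

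$$
\mathbb E\sin^2w_L\le\frac H{1+H}+\beta,\qquad
\mathbb P(\tan^2w_L>xH)\le4\beta+\frac{4(1+\beta)}x.\tag{11}
$$

*Proof.* Let $F(h)=A\log(1/h)+B/h$. By (2),

$$
F(H_{j+1})-F(H_j)\ge(A+B/H_j)\kappa\eta_j=\kappa^2.
$$

This gives (9), since $A\ge\kappa^2$ absorbs the rounding.

Divide $w_j$ by $\prod_{i<j}(1+\eta_i(\lambda-\rho_i))$, keeping the same notation. The recursion becomes

$$
w_{j+1}=w_j-\tilde\eta_j(\lambda I-\Sigma)w_j+\tilde\eta_j\|w_j\|\xi_j,\qquad
\tilde\eta_j=\frac{\eta_j}{1+\eta_j(\lambda-\rho_j)}.
$$

Write $w_j=Z_j\theta+Y_j$ with $Y_j\perp\theta$. Then $Z_j$ is a martingale.

We have $\eta_j\lambda\le1$ and $\eta_j-\eta_j^2\lambda\le\tilde\eta_j\le\eta_j$. On $\theta^\perp$, the squared norm of $I-\tilde\eta_j(\lambda I-\Sigma)$ is therefore at most $1-2\eta_j\kappa+3\eta_j^2\lambda^2$. With $y_j=\mathbb E\|Y_j\|^2$ and $z_j=\mathbb EZ_j^2$, condition (7) gives

$$
y_{j+1}\le(1-2\eta_j\kappa+\eta_j^2A)y_j+\eta_j^2Bz_j,\qquad
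z_{j+1}-z_j\le\frac Kd\eta_j^2(Ay_j+Bz_j).
$$

The coefficient of $y_j$ is nonnegative. Schedule (2) satisfies

$$
H_{j+1}=(1-2\eta_j\kappa+\eta_j^2A)H_j+\eta_j^2B,\qquad
\eta_j^2(AH_j+B)=H_j-H_{j+1}.
$$

Set $\bar z_0=\bar z$ and $\bar z_{j+1}=\bar z_j[1+K(H_j-H_{j+1})/d]$. Induction gives

$$
y_j\le H_j\bar z_j,\qquad z_j-z_0\le\bar z_j-\bar z_0.
$$

Since $\bar z_L\le e^{KH_0/d}\bar z$, this proves (10). Under (8),

$$
z_{j+1}-z_j\le\frac Kd\eta_j^2By_j\le\frac{KH_0}d(H_j-H_{j+1})\bar z_j,
$$

so the same induction works with $KH_0$ in place of $K$.

Now suppose $\tan^2w_0\le H_0$, so that $\bar z=Z_0^2$. Then

$$
\mathbb E\sin^2w_L\le\mathbb E\left\|\theta-\frac{Z\theta+Y}{(1+H)Z_0}\right\|^2
\le\frac{H^2+\beta+(1+\beta)H}{(1+H)^2}\le\frac H{1+H}+\beta.
$$

For the tail bound, apply Chebyshev's inequality to $|Z-Z_0|>|Z_0|/2$ and Markov's inequality to $\|Y\|^2$. ∎

Lemma A.1 gives two valid parameter choices for Algorithm 1. Both have $K=C$ and satisfy (7) and (8).

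- **Local parameters:** $B=\lambda\sigma^2$ and $A=C_\delta B$. Here we use $\lambda\le\nu d$ and $\lambda\le C_\delta\sigma^2$.
- **Global parameters:** if $\lambda m/d\to0$, take $A=(1+o(1))\sigma^2$ and $B=\lambda A$. Here $\lambda/d\to0$ and $\lambda^2=o(\sigma^2)$.

Each step uses $n$ samples, and $n\sigma^2/\kappa^2=(1+\delta)\tau$.

### A.3 Warmup Phase

**Lemma A.3.** *Suppose that $I$ independent unit vectors each have $\sin^2\le h$ with probability at least $0.9$. One can select a vector with $\sin^2\le9h$, except with probability $e^{-I/4}$.*

*Proof.* The sine of the angle is a metric on lines. By Hoeffding's inequality, more than half the candidates lie within $\sqrt h$ of $\theta$, except with the stated probability. Select any candidate within $2\sqrt h$ of more than half the candidates. Such a candidate exists and lies within $3\sqrt h$ of $\theta$. ∎

**Lemma A.4.** *Suppose $d\to\infty$ and $\lambda m/d\to0$. With $o(\tau(\log d+\lambda))$ samples, one can find $u$ such that $\tan^2u\le d/\log^4d$, except with probability $O(\log^{-3}d)$.*

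*Proof.* Start from a uniformly random unit vector. Repeat the following round $\lceil4\log_2\log d\rceil$ times:

1. Apply $\mathrm{Run}(\sqrt d,a\sqrt d)$ with the global parameters slowed by a small constant $a$.
2. Add an independent vector $\zeta\sim\mathcal N(0,I/d)$ to the resulting unit vector, and normalize.

By (9), a round costs $O(\tau(1+\lambda/\sqrt d))$ samples. The total cost is as claimed.

Let $c,c',c''$ be the overlaps with $\theta$ before the round, after the run, and after the perturbation. For a standard normal $X$, we have $\mathbb E|x+X|^{-2/3}\le C\min\{1,|x|^{-2/3}\}$. Hölder's inequality with exponents $4$ and $4/3$ therefore gives

$$
\mathbb E_\zeta|c''|^{-1/2}\le C\min\{|c'|^{-1/2},d^{1/4}\}.\tag{12}
$$

Condition on the start of the round. In (10), $\bar z\le c^2+d^{-1/2}$ and, for large $d$, $\beta\le2aK/\sqrt d\le1$. Hence, for large $d$,

$$
\mathbb E(Z^2+\|Y\|^2)\le4a(1+\sqrt d\,c^2),
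$$

$$
\mathbb P(|Z|<|c|/2)\le\min\Big\{1,\frac{8aK}{\sqrt d}+\frac{8aK}{dc^2}\Big\}
\le\frac{8aK}{\sqrt d}+\Big(\frac{8aK}{dc^2}\Big)^{1/4}.
$$

On the event $|Z|<|c|/2$, use the bound $d^{1/4}$ in (12). On its complement, use $|c'|^{-1/2}\le\sqrt2\,|c|^{-1/2}(Z^2+\|Y\|^2)^{1/4}$ and Jensen's inequality. This yields

$$
\mathbb E|c''|^{-1/2}\le Ca^{1/4}\big(|c|^{-1/2}+d^{1/8}\big).
$$

Choose $a$ so that $Ca^{1/4}\le1/2$. Initially, $\mathbb E|c|^{-1/2}\le Cd^{1/4}$. After all the rounds, this expectation is at most $Cd^{1/4}/\log^4d+d^{1/8}$. Markov's inequality gives $\mathbb P(c^2<\log^4d/d)=O(\log^{-3}d)$. ∎

### A.4 Local Convergence and Proof of Theorem 4.1

It suffices to prove $T^*\le(1+O(\delta)+o(1))\bar T$ for every fixed $\delta$. After passing to a subsequence, one of the following three cases applies.

**Case 1: $\varepsilon\to0$ and $\varepsilon\le\log^{-2}d$.** This includes bounded $d$.

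Put $h=\varepsilon^{2/3}$. A uniformly random unit vector has $\tan^2\le C_1d$ with probability at least $0.99$, for an absolute constant $C_1$. Starting from it, apply $\mathrm{Run}(C_1d,h/100)$ with the local parameters, slowed by a constant so that $\beta\le0.01$. By (11), the output has $\sin^2\le h$ with probability at least $0.9$.

Repeat independently $\lceil8\log(1/\varepsilon)\rceil$ times and apply Lemma A.3. For small $\varepsilon$, this gives $\tan^2u\le10h$ except with probability $\varepsilon^2$. Since $\log d\le\varepsilon^{-1/2}$, the cost is at most

$$
C_\delta\lambda\tau\log(1/\varepsilon)\big[\log(d/h)+1/h\big]=o(\lambda\tau/\varepsilon).
$$

Finish with $\mathrm{Run}(10h,\varepsilon-\varepsilon^{5/4})$ and the local parameters. By (8), $\beta=O(\varepsilon^{4/3})$. The total risk is at most $\varepsilon-\varepsilon^{5/4}+\beta+\varepsilon^2\le\varepsilon$. The final run costs $(1+\delta+o(1))\lambda\tau/\varepsilon$ samples, as required.

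**Case 2: $d\to\infty$, $\varepsilon>\log^{-2}d$, and $\log m=o(\log d)$.**

Here $\lambda m/d\to0$ under either hypothesis. Apply Lemma A.4, whose cost is $o(\bar T)$. Then apply $\mathrm{Run}(d/\log^4d,H)$ with the global parameters, where

$$
H/(1+H)=\varepsilon-C\log^{-3}d.
$$

Since $\beta=O(\log^{-4}d)$, the risk is at most $\varepsilon$ when $C$ is large enough. Also $1/H\sim(1-\varepsilon)/\varepsilon$. By (9), the cost is at most

$$
(1+\delta+o(1))\,\tau\big[\log d+\lambda(1-\varepsilon)/\varepsilon\big].
$$

This suffices because $\log d\sim\log(d/m)$.

**Case 3: $d\to\infty$, $\varepsilon>\log^{-2}d$, and $m\ge d^{c}$ for some $c>0$.**

This occurs only under (a), so constants may depend on $\kappa$. Put $\Xi=\log(d/m)+1/\varepsilon$. Then $\Xi\to\infty$, $\Xi=O(\log^2d)$, and $\bar T\ge(1-\varepsilon_0)\tau\Xi$.

*Block update.* Maintain a subspace $W$ of dimension $k=\lceil\delta m\rceil$, with projection $P_W$. Draw a uniformly random rank-$(m-k)$ projection $Q$ in $W^\perp$. Measure $P_Wv$ and $Qv$, and set

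$$
\hat v=P_Wv+\frac{d-k}{m-k}Qv,\qquad W\leftarrow(I+\eta_j\hat vv^\top)W.
$$

This update uses only observed quantities. It is injective on $W$, since its compression to $W$ is positive definite.

For the analysis, start from $w_0=P_W\theta$ and follow $w_{j+1}=(I+\eta_j\hat vv^\top)w_j$. This vector always lies in the current subspace. Since $\mathbb E[\hat v\mid v]=v$, it satisfies (6) with $\rho_j=0$ and $\xi_j=\hat vv^\top u-\Sigma u$, where $u=w_j/\|w_j\|$.

For any fixed $z$, the vector $\hat z$ defined in the same way has $\mathbb E_Q\|\hat z\|^2\le d\|z\|^2/(m-k)$. Also $\theta^\top\hat v=v^\top\hat\theta$. Gaussian fourth moments give

$$
\mathbb E\|\xi_j\|^2\le\frac d{m-k}\big(\rho\operatorname{tr}\Sigma+2u^\top\Sigma^2u\big)\le\frac{d(d+3\lambda)}{m-k}(1+\kappa q),
$$

$$
\mathbb E(\theta^\top\xi_j)^2\le\frac{3\lambda d}{m-k}(1+\kappa q).
$$

Thus (7) holds with $A=d(d+3\lambda)/(m-k)+3\lambda^2$, $B=\lambda A$ and $K=3\lambda$. Each step uses one sample, and $A/\kappa^2\sim\tau/(1-\delta)$.

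*First stage.* Choose $W$ uniformly at random. Then $\|P_W\theta\|^2$ has mean $k/d$ and variance at most $2k/d^2$. It is therefore at least $k/(2d)$, except with probability $8/k$.

Run the block update from $H_0=2d/k$ to $H=1$. By (11), the resulting subspace $W_1$ contains a vector with $\tan^2\le\Xi^2$, except with total probability $O(1/k+\Xi^{-2})$. The cost is at most $(1+O(\delta))\tau\log(d/m)+C_\delta\tau$.

*Second stage.* Put $h=\kappa/(200\lambda)$. Starting from $W_1$, run the block update from $\Xi^2$ to $h/100$. Here $\beta=o(1)$. With conditional probability at least $0.95$, the resulting subspace contains a vector with $\sin^2\le h$. Its Rayleigh quotient is at least $\lambda-\kappa/200$.

Now measure $Cd$ samples on this subspace. We use the standard fact that $C\max\{1,x^{-2}\}k$ Gaussian samples estimate a $k$-dimensional covariance to relative operator-norm error $x$ with probability $0.95$ [17, Section 4.7]. We thus obtain error at most $\kappa/400$. The top empirical eigenvector then has $\rho\ge\lambda-\kappa/100$. Since $\rho\le\lambda-\kappa\sin^2u$, it has $\sin^2u\le0.01$.

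Repeat this stage independently from $W_1$, $\lceil8\log\Xi\rceil$ times. Lemma A.3 gives $\tan^2u\le1$, except with probability $\Xi^{-2}$. As $d=O(\tau)$, the cost is at most $C_\delta\tau\log^2\Xi=o(\bar T)$.

*Final stage.* Apply $\mathrm{Run}(1,H)$ with the local parameters, so that $\beta=O(1/d)$. The failure probabilities and $\beta$ sum to $O(1/k+\Xi^{-2})=o(\varepsilon)$. We can therefore obtain risk at most $\varepsilon$ with $1/H\sim(1-\varepsilon)/\varepsilon$. This stage costs

$$
(1+\delta+o(1))\lambda\tau(1-\varepsilon)/\varepsilon+o(\bar T).
$$

Adding the three stages completes the proof. ∎

## Appendix B: Information-Theoretic Lower Bounds

### B.1 Problem Setup

Draw $\theta$ uniformly from the sphere and take $\Sigma=I+\kappa\theta\theta^\top$. It suffices to bound the Bayes risk. We may assume that each $\Phi_t$ has $m$ orthonormal rows, since any $m$ linear measurements can be computed from such an observation. Write $P_t=\Phi_t^\top\Phi_t$, and let $\theta_V$ be the projection of $\theta$ onto a subspace $V$.

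Let $\psi_t$ be the Euclidean gradient in $\theta$ of the conditional log-likelihood of observation $t$. Given $\theta$ and the past, it has mean zero. Drop the time index, and put $x=\|P\theta\|^2$ and $e=P\theta/\sqrt x$. The Gaussian information formula $\frac12\operatorname{tr}(\Gamma^{-1}\dot\Gamma\,\Gamma^{-1}\dot\Gamma)$, applied to $\Gamma=\Phi\Sigma\Phi^\top$, shows that the covariance of $\psi$ is

$$
\mathcal I=\frac{\kappa^2x}{1+\kappa x}(P-ee^\top)+\frac{2\kappa^2x}{(1+\kappa x)^2}\,ee^\top.\tag{13}
$$

When $x=0$, this matrix is zero.

### B.2 Information in One Sample

**Lemma B.1.** *Let $\Pi$ be an orthogonal projection that annihilates $\theta$ and a subspace $V$. Then*

$$
\operatorname{tr}(\Pi\mathcal I)\le\varphi\kappa^2/\lambda,\qquad
\operatorname{tr}(\Pi\mathcal I)\le\varphi\kappa^2\big(\|\theta_V\|+2\|P\theta_{V^\perp}\|\big)^2.
$$

*Proof.* We have $\|\Pi e\|^2\le1-x$. With $s=\lambda x/(1+\kappa x)$, equation (13) gives

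$$
\operatorname{tr}(\Pi\mathcal I)\le(\kappa^2/\lambda)[(m-1)s+2s(1-s)].
$$

The first claim follows from (1).

For the second, define the seminorm $\|z\|_*^2=(m-1)\|Pz\|^2+2\|\Pi Pz\|^2$. Dropping the denominators in (13) gives $\operatorname{tr}(\Pi\mathcal I)\le\kappa^2\|\theta\|_*^2$.

For a unit vector $z\in V$, put $s=\|Pz\|^2$. Since $\Pi\preceq I-zz^\top$, we have $\|\Pi Pz\|^2\le s-s^2$. Hence $\|z\|_*^2\le\varphi$. For arbitrary $z$,

$$
\|z\|_*^2\le(m+1)\|Pz\|^2\le4\varphi\|Pz\|^2.
$$

Apply the triangle inequality to $\theta=\theta_V+\theta_{V^\perp}$. ∎

### B.3 Integration by Parts

**Lemma B.2.** *Let $V\perp W$ be subspaces determined by the first $j$ observations and by randomness independent of $\theta$ and the samples. Put $D=\dim V^\perp$, $k=\dim W$, and*

$$
f=\frac{\|\theta_W\|^2}{\|\theta_{V^\perp}\|^2},\qquad X=\theta_W-f\theta_{V^\perp},
$$

*with $f=0$ and $X=0$ if $D=0$. Then $X$ lies in $V+W+\mathbb R\theta$ and is orthogonal to $V+\mathbb R\theta$. Moreover,*

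$$
\|X\|^2=\|\theta_{V^\perp}\|^2f(1-f),\qquad
\mathbb E[Df-k]=\mathbb E\Big\langle X,\sum_{i\le j}\psi_i\Big\rangle.
$$

*Proof.* The geometric assertions follow by direct calculation.

Fix the observations and all auxiliary randomness. The posterior density of $\theta$ is proportional to a smooth positive likelihood $\mathcal L$, with $\nabla\log\mathcal L=\sum_{i\le j}\psi_i$. Conditioning further on $\theta_V$ gives a density proportional to $\mathcal L$ on a sphere in $V^\perp$.

On that sphere, $X$ is half the gradient of $\|\theta_W\|^2$, and its divergence is $k-Df$. Apply the divergence theorem to $\mathcal LX$, and then average. If $D\le1$, both $X$ and $Df-k$ vanish. ∎

### B.4 Growth of the Overlap

Fix $\delta\in(0,1/2)$ and an integer $t_1\ge0$. Define

$$
\gamma=\frac{\varphi\kappa^2}{d^2},\qquad
\gamma'=\frac{1+\delta}{1-\delta}\gamma,\qquad
p=\frac{8\gamma}{\delta^2},\qquad
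b=\frac{32m}{\delta^2d},\qquad
\zeta=be^{\gamma't_1}.
$$

If $t_1>0$, assume $p\le1$.

Construct subspaces starting from $V_0=\{0\}$. At each time $t\le t_1$, toss an independent coin with success probability $p$, hidden from the learner. On success, set $V_t=V_{t-1}+\operatorname{range}P_t$. Otherwise, and at all times after $t_1$, set $V_t=V_{t-1}$.

Let $\Pi_t$ project onto $(V_t+\mathbb R\theta)^\perp$, and define

$$
S_t=\sum_{i\le t}\Pi_i\psi_i,\qquad J_t=\mathbb E\|S_t\|^2,\qquad a_t=\mathbb E\|\theta_{V_t}\|^2,\qquad K_t=\dim V_t.
$$

Given $\theta$ and the coins, $\Pi_t$ is determined before observation $t$. Thus $S_t$ is a martingale, and

$$
J_t=\sum_{i\le t}\mathbb E\operatorname{tr}(\Pi_i\mathcal I_i).
$$

**Lemma B.3.** *We have $a_{t_1}\le\zeta$, $\;J_{t_1}\le d^2\zeta$, and $\mathbb EK_{t_1}\le d\zeta/4$.*

*Proof.* Throughout, $t\le t_1$.

*Step 1: information controls overlap.* Let $W_i=V_i\cap V_{i-1}^\perp$. Apply Lemma B.2 to $(V_{i-1},W_i)$ after $i-1$ observations, obtaining $X_i,f_i,D_i,k_i$.

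The vector $X_i$ lies in $V_i+\mathbb R\theta$ and is orthogonal to $V_{i-1}+\mathbb R\theta$. These spaces are nested, so the $X_i$ are mutually orthogonal. For the same reason, $\Pi_\ell X_i=X_i$ when $\ell<i$, and $\Pi_\ell X_i=0$ when $\ell\ge i$. Consequently,

$$
\Big\langle X_i,\sum_{\ell<i}\psi_\ell\Big\rangle=\langle X_i,S_t\rangle,\qquad
\Big\|\sum_{i\le t}X_i\Big\|^2\le\sum_{i\le t}\|\theta_{W_i}\|^2=\|\theta_{V_t}\|^2.
$$

Since $D_i\ge d-K_t$ and $f_i\ge\|\theta_{W_i}\|^2$,

$$
\sum_{i\le t}(D_if_i-k_i)\ge d\|\theta_{V_t}\|^2-2K_t.
$$

Summing the identities of Lemma B.2 and applying Cauchy–Schwarz gives

$$
da_t-2\mathbb EK_t\le\sqrt{a_tJ_t}\le\frac{da_t}2+\frac{J_t}{2d}.
$$

Using $\mathbb EK_t\le pmt=d\gamma bt/4$, we obtain

$$
a_t\le\gamma bt+J_t/d^2.\tag{14}
$$

*Step 2: overlap controls information.* If coin $i$ succeeds, then $\theta_{W_i}$ is the projection of $\theta_{V_{i-1}^\perp}$ onto a space containing $\operatorname{range}P_i$. The coin is independent of $(\theta,V_{i-1},P_i)$, so

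$$
a_i-a_{i-1}\ge p\,\mathbb E\|P_i\theta_{V_{i-1}^\perp}\|^2.
$$

Apply the second bound of Lemma B.1 with $V=V_{i-1}$. Use $(x+2y)^2\le(1+\delta)x^2+8y^2/\delta$ and sum over $i$. This gives

$$
\frac{J_t}{d^2}\le(1+\delta)\gamma\sum_{i<t}a_i+\frac{8\gamma}{\delta p}a_t
=(1+\delta)\gamma\sum_{i<t}a_i+\delta a_t.\tag{15}
$$

*Step 3: solve the recurrence.* Equations (14) and (15) imply $a_t\le\gamma'\sum_{i<t}(a_i+b)$. By induction, $a_t+b\le b(1+\gamma')^t$. Substituting into (15) gives $J_t/d^2\le b(1+\gamma')^t$. Finally, $\mathbb EK_{t_1}/d\le\gamma bt_1/4\le\zeta/4$. ∎

### B.5 Final Lower Bound

Let $\hat u$ be an estimate based on $t\ge t_1$ observations. Apply Lemma B.2 with $V=V_{t_1}$ and with $W$ spanned by the projection of $\hat u$ onto $V^\perp$. Put $F=\mathbb Ef$.

The resulting vector $X$ is fixed by every $\Pi_i$. Its inner product with the total score therefore equals $\langle X,S_t\rangle$. Also, $\mathbb E\|X\|^2\le F(1-F)$ by Jensen's inequality. Hence

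$$
dF-\mathbb EK_{t_1}-1\le\sqrt{F(1-F)J_t}.\tag{16}
$$

Since $\hat u\in V+W$, and by the first bound of Lemma B.1,

$$
\mathbb E(\theta^\top\hat u)^2\le a_{t_1}+F,\qquad
J_t\le J_{t_1}+(t-t_1)\varphi\kappa^2/\lambda.\tag{17}
$$

**Proof of (3).** Take $t_1=0$. Then $R=1-F$ is the Bayes risk, and (16) gives $d-1-dR\le\sqrt{RJ_t}$. If the left side is nonnegative, squaring gives

$$
(d-1)^2\le R\,[2d(d-1)+J_t].
$$

If it is negative, this inequality is immediate. Now use (17).

**Proof of the asymptotic bound.** Put $\Lambda=\log(d/m)$. After passing to a subsequence, either $\Lambda=o(\lambda/\varepsilon)$, or $\Lambda\ge c\lambda/\varepsilon$ for some $c>0$. We use the fact that $(F-x)^2/[F(1-F)]$ is increasing on $x<F<1$ for each $x\ge0$.

*First case.* Take $t_1=0$ and $t=T^*(\varepsilon)$. Then $F\ge1-\varepsilon$. Since $\varepsilon/d\to0$, equations (16) and (17) give

$$
\frac{t\varphi\kappa^2}{\lambda}\ge\frac{(d-1-d\varepsilon)^2}{\varepsilon(1-\varepsilon)}
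=(1-o(1))(d-1)^2\,\frac{1-\varepsilon}\varepsilon.
$$

The logarithmic term in $\bar T$ is negligible here, so $t\ge(1-o(1))\bar T$.

*Second case.* The assumption $d/(m\varepsilon)\to\infty$ now forces $\Lambda\to\infty$. Moreover, $\kappa\le\Lambda/c$, so $\gamma\le\Lambda^2e^{-\Lambda}/c^2\to0$. In particular, $p\le1$ eventually. Choose

$$
t_1=\big\lfloor(1-\delta)\Lambda/\gamma'\big\rfloor.
$$

Then $\zeta\le32\delta^{-2}e^{-\delta\Lambda}=o(\varepsilon)$, because $\varepsilon\ge c/\Lambda$.

Take $t=\max\{T^*(\varepsilon),t_1\}$, ignoring extra samples if necessary. By Lemma B.3 and (17), $F\ge1-\varepsilon-\zeta$. Also $\mathbb EK_{t_1}+1\le2d\zeta$. Thus (16) and (17) give

$$
\zeta+\frac{\gamma(t-t_1)}\lambda\ge\frac{J_t}{d^2}
\ge\frac{(1-\varepsilon-3\zeta)^2}{(1-\varepsilon)(\varepsilon+\zeta)}
=(1-o(1))\frac{1-\varepsilon}\varepsilon.
$$

It follows that $t>t_1$, and hence $t=T^*(\varepsilon)$. Since $1/\gamma\ge\tau$,

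$$
T^*(\varepsilon)\ge(1-o(1))\,\tau\left[\frac{(1-\delta)^2}{1+\delta}\log\frac dm+\lambda\,\frac{1-\varepsilon}\varepsilon\right].
$$

Letting $\delta\downarrow0$ proves Theorem 4.2. ∎
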